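\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\im}{{\sf i}}
\newcommand{\G}{\bb G}
\newcommand{\kexp}{\kappa^{\circ}}
\newcommand{\ksg}{\kappa^{\pm}}
\newcommand{\distG}{d_{\mathrm G}}
\newcommand{\distP}{d_{\mathrm P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The exact approximation power of rank-one projections\\ on the Grassmannian}
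\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-one projections $\bs a^\top\bs P\bs b$ give cheap random features of a $k$-dimensional subspace of $\bb R^n$, $n\geq2k$, with projector $\bs P$. We determine what linear models can learn from them. We allow any number of features, with arbitrary probes, weights and non-linearities, each feature reading at most $r$ projections. Such models capture exactly $2r$ moments of the principal angles $\theta_j$ to a reference subspace. For every continuous $h$, their best uniform error on $\frac1k\sum_jh(\sin^2\theta_j)$ equals that of the best polynomial approximation of $h$ of degree $2r$, up to a factor $1-\cl O(\sqrt{r\log k/k})$. On the largest principal angle it is $(\frac12+o(1))\arctan\sinh(\frac{\log k}{4r})$, for all $r\leq k/16$. Universal approximation holds if and only if $2r\geq k$, and even a small constant error on Lipschitz functions requires $r$ proportional to $k$. In particular, the binary and periodic kernels of Delogne and Jacques are not universal for $k\geq3$. We give a nearest-subspace classification problem on which they cannot improve on a constant predictor for any convex loss. The exact errors come from one identity: after averaging over rotations, a model is a polynomial of degree $2r$ in the value of a \emph{deleted} pair of squared sines. This identity also gives lower bounds for adaptive and quantum matrix--vector algorithms, in dimensions nearly linear in the number of queries.
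\end{abstract}

\section{Introduction}\label{sec:intro}

Image sets, video clips and communication channels are often summarised by the subspaces they span. Learning then takes place on the Grassmannian manifold, where the relative position of two points is a list of \emph{principal angles} $\theta_1,\dots,\theta_k$. Kernel machines are a standard tool in this setting \citep{hamm}. Part of their appeal is that some Grassmannian kernels are \emph{universal}: their models approximate every continuous function \citep{harandi}.

Random features \citep{rahimi} remove the need for a Gram matrix. For subspaces, \citet{DJ} proposed the features $g(\bs a^\top\bs P\bs b)$, where $\bs P$ is the projector onto the subspace, $\bs a$ and $\bs b$ are standard Gaussian vectors, and $g$ is bounded. These \emph{rank-one projections} (ROPs) are much cheaper than dense ones. The authors proved that they uniformly approximate two new kernels: a binary kernel $\ksg$ for $g=\sign$ and, for $g(t)=e^{\im\omega t}$, the periodic kernel
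\begin{equation}\label{eq:kexp}
\kexp(\bs P,\bs Q)=\bb E\,e^{\im\omega\bs a^\top(\bs P-\bs Q)\bs b}=\prod_{j=1}^k(1+\omega^2\sin^2\theta_j)^{-1}.
\end{equation}
They also suggested trying other non-linearities to obtain other kernels.

These guarantees compare the features with their own limiting kernel. They leave open how much of the geometry of the Grassmannian a machine built on ROPs can learn, and whether a better choice of $g$ or of the probes would let it learn more.

\textbf{Main contributions.} We answer these questions for all models of the form
\begin{equation}\label{eq:model}
\bs P\ \mapsto\ \sum_{l=1}^m g_l\big(\bs a_{l1}^\top\bs P\bs b_{l1},\dots,\bs a_{lr}^\top\bs P\bs b_{lr}\big),
\end{equation}
where the width $m$, the probes and the bounded functions $g_l$ are unrestricted and may be trained. We call $r$ the \emph{probe rank}; the features above have $r=1$. Let $\err_r(f)$ be the smallest uniform error of such models on a target $f$.

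Our first result (Thm~\ref{thm:sums}) identifies probe rank $r$ with polynomial degree $2r$. If $\cl E_{2r}(h)$ is the error of the best approximation of $h$ on $[0,1]$ by a polynomial of degree at most $2r$, then
\[
\Big(1-C\sqrt{\tfrac{r\log k}{k}}\Big)\,\cl E_{2r}(h)\ \leq\ \err_r\Big(\frac1k\sum_{j=1}^kh(\sin^2\theta_j)\Big)\ \leq\ \cl E_{2r}(h).
\]
The constant $C$ does not depend on $h$. We extend this to every continuous statistic of the distribution of the angles (Thm~\ref{thm:general}). For the squared geodesic distance and the largest principal angle, we obtain
\[
\err_r(\distG^2)\sim\frac{\pi\beta}{4}\,\frac kr,\qquad
\err_r(\theta_{\max})\sim\frac12\arctan\sinh\Big(\frac{\log k}{4r}\Big),
\]
where $\beta=0.2801\ldots$ is Bernstein's constant. The first formula holds for $1\ll r\ll k/\log k$ (Cor.~\ref{cor:geo}), and the second for all $r\leq k/16$ as $k\to\infty$ (Thm~\ref{thm:max}).

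Second, we find the price of universality (Thm~\ref{thm:univ}). It requires $r\geq k/2$, at which point the kernel $(\kexp)^r$ achieves it. Tolerating a small constant error saves at most a constant factor in $r$.

The method is suggested by \eqref{eq:kexp}. Removing two equal angles $\theta$ from that product multiplies it by a quadratic polynomial in $\sin^2\theta$. We show that every model \eqref{eq:model}, once averaged over rotations, behaves in the same way with degree $2r$ (Lem.~\ref{lem:delete}). Deleting angles at random then produces distributions of subspaces that have very different geometry, yet under which any $r$ ROPs have \emph{exactly} the same joint law. Exactness is essential, since the weights in \eqref{eq:model} can amplify any discrepancy.

Sec.~\ref{sec:background} defines the models. Sec.~\ref{sec:structure} proves the deletion identity, Sec.~\ref{sec:errors} computes the errors, and Sec.~\ref{sec:univ} treats universality. Sec.~\ref{sec:conseq} draws consequences for classification and for matrix--vector algorithms, and Sec.~\ref{sec:rw} discusses earlier work. The longer proofs are in the appendices.

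\paragraph*{Notations and conventions}
Vectors and matrices are in bold, and $\bs e_i$ is the $i$-th canonical vector. The letters $C,c>0$ denote absolute constants that may change between occurrences, and logarithms are natural. Measures are finite, signed and Borel. Their total variation norm $\|\sigma\|$ is normalised so that probability measures have norm one. The Chebyshev polynomial $T_d$ satisfies $T_d(\cosh\gamma)=\cosh(d\gamma)$. We write $\gd\gamma=\arctan\sinh\gamma$. This function is increasing and concave on $[0,\infty)$, with $\cos(\gd\gamma)=1/\cosh\gamma$.

\section{Background and preliminaries}\label{sec:background}

\subsection{Principal angles and orbits}

Let $\G(k,n)$ be the set of orthogonal projectors of rank $k$ in $\bb R^n$. We assume throughout that $k\geq2$ and $n\geq2k$. If $n<2k$, one can work with $\bs I-\bs P$, which leaves the class of models \eqref{eq:model} unchanged.

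Fix a reference projector $\bs Q=\bs V\bs V^\top$, in coordinates where $\bs V=(\bs e_1,\dots,\bs e_k)$. If $\theta_1,\dots,\theta_k$ are the principal angles between $\bs P$ and $\bs Q$, the numbers $x_j=\sin^2\theta_j$ are the eigenvalues of
\[
\bs X(\bs P):=\bs V^\top(\bs I-\bs P)\bs V\in\bb R^{k\times k}.
\]
We call $\mu_{\bs P}:=\frac1k\sum_j\delta_{x_j}$ the \emph{angle distribution} of $\bs P$. The projection and geodesic distances are given by $\distP^2=\sum_jx_j=k-\tr(\bs P\bs Q)$ and $\distG^2=\sum_j\theta_j^2$, and we set $\theta_{\max}=\max_j\theta_j$.

The group ${\sf H}={\sf O}(k)\times{\sf O}(n-k)$ fixes $\bs Q$, and its orbits in $\G(k,n)$ are the sets of projectors with given angles \citep{conway}. The orbit of $\bs P$ contains the projector onto the span of
\begin{equation}\label{eq:basis}
\bs u_j=\sqrt{1-x_j}\,\bs e_j+\sqrt{x_j}\,\bs e_{k+j},\qquad1\leq j\leq k.
\end{equation}
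Each orbit carries a unique ${\sf H}$-invariant probability measure, its \emph{orbit measure}.

\subsection{Models built from rank-one projections}

To treat discontinuous features and infinite widths together, we describe models through the measures that they cannot detect.

\begin{definition}[Invisible measures]
A measure $\sigma$ on $\G(k,n)$ is \emph{$r$-invisible} if its image under $\bs P\mapsto\bs P\bs B$ is zero for every $\bs B\in\bb R^{n\times r}$. Two probability measures are \emph{$r$-twins} if their difference is $r$-invisible. Let $\cl M_r$ be the space of bounded real Borel functions with zero integral against every $r$-invisible measure, and
\[
\err_r(f):=\inf_{g\in\cl M_r}\ \sup_{\bs P\in\G(k,n)}|f(\bs P)-g(\bs P)|.
\]
\end{definition}

An invisible measure has total mass zero, and every non-zero one certifies that
\begin{equation}\label{eq:dual}
\err_r(f)\geq\Big|\int f\,\ud\sigma\Big|\Big/\|\sigma\|.
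\end{equation}

The space $\cl M_r$ contains all models \eqref{eq:model}. By dominated convergence and Fubini's theorem, it is closed under bounded pointwise limits and under averages of uniformly bounded measurable families. Hence $\cl M_1$ contains the reproducing kernel Hilbert spaces of $\ksg$, of $\kexp$, and of the kernel of any other bounded non-linearity. It also costs nothing to choose the probes adaptively.

\begin{proposition}[Adaptive probes]\label{prop:adaptive}
Consider a randomised algorithm with bounded output that accesses $\bs P$ through $r$ products $\bs P\bs b_1,\dots,\bs P\bs b_r$. Suppose that each $\bs b_j$, and the output, are Borel functions of the random seed and of the earlier products. Then its expected output belongs to $\cl M_r$.
\end{proposition}

Conversely, for continuous targets, the whole of $\cl M_r$ does no better than periodic features.

\begin{proposition}[Duality]\label{prop:dual}
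(a) A measure is $r$-invisible if and only if its image under $\bs P\mapsto\bs W^\top\bs P\bs W$ is zero for every $\bs W\in\bb R^{n\times2r}$.

(b) Let $f$ be continuous and $\omega\neq0$. Then $\err_r(f)$ is the uniform distance from $f$ to the span of the functions
\begin{equation}\label{eq:cos}
\bs P\mapsto\cos\Big(\xi+\sum_{i=1}^r\bs a_i^\top\bs P\bs b_i\Big),\qquad\xi\in\bb R,\quad\bs a_i,\bs b_i\in\bb R^n.
\end{equation}
It is also the distance from $f$ to the span of the functions $\kexp(\cdot,\bs P')^r$, $\bs P'\in\G(k,n)$.
\end{proposition}

Both propositions are proved in App.~\ref{app:models}. Our lower bounds on $\err_r$ therefore apply to all the models above, while our upper bounds are reached, to any precision, by finite sums of the form \eqref{eq:model}.

\section{Rank-one projections and principal angles}\label{sec:structure}

\subsection{What $r$ probes can see}

All our upper bounds use the classical observation behind stochastic Lanczos quadrature. Let $\bs u$ be uniform on the unit sphere of $\bb R^k$, and let $w_j$ be its squared coordinates in an eigenbasis of $\bs X=\bs X(\bs P)$. The random probability measure $\widehat\mu:=\sum_jw_j\delta_{x_j}$ has moments $\bs u^\top\bs X^d\bs u$, and $\bb E\widehat\mu=\mu_{\bs P}$. For a probability measure $\mu$ on $[0,1]$, write $\bs m(\mu)=(\int x^d\,\ud\mu)_{d=1}^{2r}$.

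\begin{lemma}[Visible moments]\label{lem:lanczos}
If $G$ is a bounded Borel function on the range of $\bs m$, then $\bs P\mapsto\bb E\,G(\bs m(\widehat\mu))$ belongs to $\cl M_r$.
\end{lemma}
\begin{proof}
A product with $\bs X$ needs one product with $\bs P$. Thus $r$ products give $\bs u,\bs X\bs u,\dots,\bs X^r\bs u$, whose inner products are the entries of $\bs m(\widehat\mu)$. Prop.~\ref{prop:adaptive} applies.
\end{proof}

\subsection{What $r$ probes cannot see}

For a polynomial $q$ that is positive on $[0,1]$, define
\[
\Psi_q(\bs P):=\prod_{j=1}^kq(x_j)^{-1/2}.
\]
The periodic kernel $\kexp(\cdot,\bs Q)$ is the case $q(x)=(1+\omega^2x)^2$. These products generate everything that ROPs can express about the angles.

\begin{theorem}[Product formula]\label{thm:product}
An ${\sf H}$-invariant measure $\sigma$ is $r$-invisible if and only if $\int\Psi_q\,\ud\sigma=0$ for every such $q$ of degree at most $2r$. For a continuous function $f$ of the principal angles, $\err_r(f)$ is the uniform distance from $f$ to the span of these $\Psi_q$. In particular, it does not depend on $n$.
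\end{theorem}

\begin{proof}
Evaluating a Gaussian integral in polar coordinates gives $\det(\bs A)^{-1/2}=\bb E(\bs u^\top\bs A\bs u)^{-k/2}$ for every $k\times k$ matrix $\bs A\succ0$. Hence $\Psi_q=\bb E(\int q\,\ud\widehat\mu)^{-k/2}$, which lies in $\cl M_r$ by Lem.~\ref{lem:lanczos}. This proves necessity.

For sufficiency, fix a $2r\times2r$ matrix $\bs Z\succeq0$ and define the bounded continuous function
\[
\Phi(\bs W):=\int\exp\big(-\tfrac12\tr(\bs Z\bs W^\top\bs P\bs W)\big)\,\ud\sigma(\bs P),\qquad\bs W\in\bb R^{n\times2r}.
\]
Split $\bs W$ into its first $k$ rows $\bs W_1$ and its remaining rows $\bs W_2$. As $\sigma$ is invariant, $\Phi(\bs R\bs W)=\Phi(\bs W)$ for $\bs R\in{\sf H}$. So $\Phi$ is a continuous function of the pair of Gram matrices $\Gamma(\bs W)=(\bs W_1^\top\bs W_1,\bs W_2^\top\bs W_2)$.

Now draw the rows of $\bs W$ independently, from $\cl N(\bs0,\bs\Sigma_1)$ in $\bs W_1$ and from $\cl N(\bs0,\bs\Sigma_2)$ in $\bs W_2$, where $\bs\Sigma_1,\bs\Sigma_2\succ0$. This law is ${\sf H}$-invariant. For fixed $\bs P$, the matrix $\bs W^\top\bs P\bs W$ is therefore distributed as $\sum_j(\bs W^\top\bs u_j)(\bs W^\top\bs u_j)^\top$, with $\bs u_j$ as in \eqref{eq:basis}. The vectors $\bs W^\top\bs u_j$ are independent centred Gaussians with covariances $(1-x_j)\bs\Sigma_1+x_j\bs\Sigma_2$. Consequently,
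\[
\bb E\exp\big(-\tfrac12\tr(\bs Z\bs W^\top\bs P\bs W)\big)=\Psi_q(\bs P),\qquad q(x)=\det\big(\bs I+\bs Z((1-x)\bs\Sigma_1+x\bs\Sigma_2)\big).
\]
This $q$ has degree at most $2r$ and is at least one on $[0,1]$. Hence $\bb E\,\Phi(\bs W)=0$ for all $\bs\Sigma_1,\bs\Sigma_2$.

Take $\bs\Sigma_i^{-1}=2(\bs I+\bs S_i)$ with $\bs S_i\succeq0$. We have shown that the image of $\Phi(\bs W)e^{-\|\bs W\|_F^2}\ud\bs W$ under $\Gamma$ has zero Laplace transform at every $(\bs S_1,\bs S_2)$, so this image is zero. Since $\Phi$ is itself a function of $\Gamma$, we get $\int\Phi^2e^{-\|\bs W\|_F^2}\ud\bs W=0$, and so $\Phi=0$ everywhere. This holds for every $\bs Z\succeq0$. For each $\bs W$, the image of $\sigma$ under $\bs P\mapsto\bs W^\top\bs P\bs W$ thus has zero Laplace transform, and $\sigma$ is $r$-invisible by Prop.~\ref{prop:dual}(a).

Finally, let $\delta$ be the distance from $f$ to the span of the $\Psi_q$. Then $\err_r(f)\leq\delta$, because $\Psi_q\in\cl M_r$. By the Hahn--Banach theorem, $\delta=\int f\,\ud\sigma$ for a measure $\sigma$ with $\|\sigma\|\leq1$ that annihilates every $\Psi_q$. Averaging $\sigma$ over ${\sf H}$ preserves these properties and makes it $r$-invisible. Then \eqref{eq:dual} gives $\err_r(f)\geq\delta$.
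\end{proof}

The product $\Psi_q$ is a complicated function of each angle that it contains, but a simple function of a pair of angles that is removed. Let $K=\lfloor k/2\rfloor$, and fix distinct nodes $t_1,\dots,t_s\in[0,1]$. For a vector $\bs N$ of $s$ non-negative integers with sum $K$, let $\Lambda[\bs N]$ be the orbit measure whose list $(x_j)$ consists of $2N_i$ copies of each $t_i$, with one extra zero if $k$ is odd.

\begin{lemma}[Deletion identity]\label{lem:delete}
Suppose that $\sum_i\tau_it_i^d=0$ for $0\leq d\leq2r$. Let $\bs N$ have positive integer entries with sum $K+1$. Then the measure $\sum_i\tau_i\,\Lambda[\bs N-\bs e_i]$ is $r$-invisible.
\end{lemma}
\begin{proof}
We have $\int\Psi_q\,\ud\Lambda[\bs N-\bs e_i]=A\,q(t_i)$, where $A=q(0)^{K-k/2}\prod_lq(t_l)^{-N_l}$ does not depend on $i$. Moreover, $\sum_i\tau_iq(t_i)=0$ when $\deg q\leq2r$. Thm~\ref{thm:product} concludes.
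\end{proof}

Suppose now that $\mu$ and $\nu$ share their first $2r$ moments, and start from a list that is half $\mu$ and half $\nu$. Deleting independent draws from $\nu$ leaves approximately $\mu$, and deleting draws from $\mu$ leaves approximately $\nu$. By Lem.~\ref{lem:delete}, the draws can be exchanged one at a time without being detected. App.~\ref{app:twins} turns this into the following statement.

\begin{proposition}[Twins with prescribed angles]\label{prop:twins}
Let $\mu,\nu$ be probability measures on a common set of $s$ points of $[0,1]$, with $\bs m(\mu)=\bs m(\nu)$. There are $r$-twins $\Pi_\mu,\Pi_\nu$ on $\G(k,n)$ such that
\[
\int\|\mu_{\bs P}-\mu\|\,\ud\Pi_\mu(\bs P)+\int\|\mu_{\bs P}-\nu\|\,\ud\Pi_\nu(\bs P)\leq C\sqrt{\frac{s\log k}{k}}.
\]
\end{proposition}

\section{Exact approximation errors}\label{sec:errors}

\subsection{Sums over the principal angles}

For a continuous $h:[0,1]\to\bb R$, let $S_h(\bs P):=\frac1k\sum_jh(\sin^2\theta_j)=\int h\,\ud\mu_{\bs P}$ and $\cl E_d(h):=\min_{\deg p\leq d}\max_{[0,1]}|h-p|$.

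\begin{theorem}[Probe rank $r$ equals degree $2r$]\label{thm:sums}
For every continuous $h$ and every $r\geq1$,
\[
\Big(1-C\sqrt{\tfrac{r\log k}{k}}\Big)\,\cl E_{2r}(h)\leq\err_r(S_h)\leq\cl E_{2r}(h).
\]
\end{theorem}

\begin{proof}
Let $p$ be the best approximation and $\cl E=\cl E_{2r}(h)$. By Lem.~\ref{lem:lanczos}, $S_p=\bb E\int p\,\ud\widehat\mu$ lies in $\cl M_r$. Hence $\err_r(S_h)=\err_r(S_{h-p})\leq\cl E$.

Assume that $\cl E>0$. By Chebyshev's alternation theorem, $h-p$ takes the values $\pm\cl E$ alternately at some points $t_1<\dots<t_{2r+2}$. The divided difference weights $\tau_i=\prod_{l\neq i}(t_i-t_l)^{-1}$ also alternate in sign, and they annihilate all polynomials of degree at most $2r$. Their positive and negative parts, normalised and suitably ordered, are thus probability measures $\mu,\nu$ with
\[
\bs m(\mu)=\bs m(\nu),\qquad\int(h-p)\,\ud\mu=\cl E,\qquad\int(h-p)\,\ud\nu=-\cl E.
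\]
Since $|h-p|\leq\cl E$, the twins of Prop.~\ref{prop:twins} satisfy
\[
\int S_{h-p}\,\ud(\Pi_\mu-\Pi_\nu)\geq2\cl E-C\cl E\sqrt{(2r+2)\log k/k}.
\]
The lower bound follows from \eqref{eq:dual} and $\|\Pi_\mu-\Pi_\nu\|\leq2$.
\end{proof}

The two bounds agree asymptotically whenever $r=o(k/\log k)$. This range is optimal up to the logarithm, since the error vanishes for $r\geq k/2$ (Thm~\ref{thm:univ}).

\begin{corollary}[Geodesic distance]\label{cor:geo}
If $r\to\infty$ and $r\log k/k\to0$, then $\err_r(\distG^2)=(1+o(1))\frac{\pi\beta k}{4r}$, where $\beta=0.2801\ldots$ is Bernstein's constant.
\end{corollary}
\begin{proof}
We have $\distG^2=kS_h$ for $h(x)=\arcsin^2\s```

Continuing from the proof of Cor.~\ref{cor:geo}, which is restated here in full:

```latex
% ---- proof of the corollary (replaces the interrupted line above) ----
We have $\distG^2=kS_h$ for $h(x)=\arcsin^2\sqrt x$. Setting $x=1-y^2$ shows that $\cl E_{2r}(h)$ is the error of best approximation of degree $4r$ on $[-1,1]$ to the even function $\arccos^2|y|$. This function is the sum of $-\pi|y|$ and a function in $C^2[-1,1]$. By Jackson's theorem, the latter changes the error by $\cl O(r^{-2})$. By \citet{bernstein}, the error of degree $d$ for $|y|$ is $(\beta+o(1))/d$.
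\end{proof}

\subsection{General statistics of the angles}

The same description holds for non-linear targets, such as $\distG/\sqrt k$ or the geodesic similarity $\exp(-\distG^2/k)$.

\begin{theorem}[Exactly $2r$ moments are visible]\label{thm:general}
Let $F$ be a weakly continuous function on the probability measures on $[0,1]$. For every fixed $r$,
\[
\lim_{k\to\infty}\err_r\big(F(\mu_{\bs P})\big)=\tfrac12\max\big\{F(\mu)-F(\nu):\ \bs m(\mu)=\bs m(\nu)\big\}.
\]
In particular, the error tends to zero if and only if $F$ depends only on the first $2r$ moments.
\end{theorem}

\begin{proof}
Denote the right-hand side by $e$. For a moment vector $\bs z$, let $G(\bs z)$ be the average of the maximum and the minimum of $F$ on the compact set $\{\nu:\bs m(\nu)=\bs z\}$. Both are semicontinuous in $\bs z$, so $G$ is Borel. By construction, $|G(\bs m(\widehat\mu))-F(\widehat\mu)|\leq e$.

For each $t$, the variable $\widehat\mu([0,t])$ is a partial sum of the $w_j$. It has mean $\mu_{\bs P}([0,t])$ and variance at most $1/(2k)$. The expected Wasserstein distance $\bb E\int_0^1|\widehat\mu([0,t])-\mu_{\bs P}([0,t])|\,\ud t$ is therefore at most $(2k)^{-1/2}$. As $F$ is bounded and uniformly continuous for this distance, $\bb E|F(\widehat\mu)-F(\mu_{\bs P})|\to0$ uniformly in $\bs P$. Lem.~\ref{lem:lanczos} gives $\limsup\err_r\leq e$.

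Conversely, let $\mu,\nu$ attain the maximum. For $d\geq2r$, Carath\'eodory's theorem gives finitely supported probability measures $\mu_d,\nu_d$ with the same first $d$ moments as $\mu,\nu$, respectively. Prop.~\ref{prop:twins}, the continuity of $F$ and \eqref{eq:dual} yield $\liminf\err_r\geq\frac12(F(\mu_d)-F(\nu_d))$. As $d\to\infty$, we have $\mu_d\to\mu$ and $\nu_d\to\nu$ weakly, so this bound tends to $e$.
\end{proof}

For large $k$, features that read a single ROP thus express every continuous function of $\frac1k\sum_j\sin^2\theta_j$ and $\frac1k\sum_j\sin^4\theta_j$, and no other continuous statistic of the angle distribution.

\subsection{The largest principal angle}

The metric $\theta_{\max}$ can be changed by a single angle, so Thm~\ref{thm:general} does not cover it. One application of the deletion identity suffices to hide such an outlier.

\begin{lemma}[A hidden outlier]\label{lem:outlier}
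Let $k\geq C$, $r\leq k/16$ and $\gamma=\frac1{4r}\log(k/\log^5k)$. There are measures $\sigma_0,\sigma_1$ of total mass one, carried by $\{\max_jx_j=1/\cosh^2\gamma\}$ and $\{\max_jx_j=1\}$, respectively, such that $\sigma_1-\sigma_0$ is $r$-invisible and has norm at most $2+32/\log k$.
\end{lemma}

The proof is in App.~\ref{app:outlier}.

\begin{theorem}[Largest angle]\label{thm:max}
As $k\to\infty$, uniformly over $1\leq r\leq k/16$,
\[
\err_r(\theta_{\max})=\Big(\frac12+\cl O\Big(\frac{\log\log k}{\log k}\Big)\Big)\gd\Big(\frac{\log k}{4r}\Big).
\]
\end{theorem}

\begin{proof}
In Lem.~\ref{lem:outlier}, $\theta_{\max}$ equals $\frac\pi2-\gd\gamma$ under $\sigma_0$ and $\frac\pi2$ under $\sigma_1$. Hence \eqref{eq:dual} gives $\err_r(\theta_{\max})\geq\gd\gamma/(2+32/\log k)$.

For the upper bound, let $\widehat\theta$ be the smallest angle such that some probability measure on $[0,\sin^2\widehat\theta]$ has moments $\bs m(\widehat\mu)$. It is a lower semicontinuous function of these moments, and $\widehat\theta\leq\theta_{\max}$. Assume that $\theta_{\max}>0$, so that $\widehat\theta>0$ almost surely, and write $\theta_{\max}-\widehat\theta=\gd\zeta$. Then $\sin\widehat\theta\leq\sin\theta_{\max}\cos(\gd\zeta)$, that is, $\sin\theta_{\max}/\sin\widehat\theta\geq\cosh\zeta$.

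The polynomial $T_r(2x/\sin^2\widehat\theta-1)^2$ has degree $2r$, is non-negative, and is at most one on $[0,\sin^2\widehat\theta]$. Its integral against $\widehat\mu$ is thus at most one. If $w$ is the weight attached to a largest $x_j$, the identity $T_r(2y^2-1)=T_{2r}(y)$ gives $w\cosh^2(2r\zeta)\leq1$. Therefore $\zeta\leq\frac1{4r}\log(4/w)$.

Now $w$ is distributed as $g_1^2/\|\bs g\|^2$ with $\bs g\sim\cl N(\bs0,\bs I_k)$. Since $\bb E\log\|\bs g\|^2\leq\log k$ and $\bb E\log g_1^2=-1.270\ldots$, we have $\bb E\log(4/w)\leq\log(15k)$. By Jensen's inequality,
\[
0\leq\theta_{\max}-\bb E\widehat\theta\leq\gd\Big(\frac{\log(15k)}{4r}\Big),
\]
and this also holds when $\theta_{\max}=0$. The function $\bb E\widehat\theta$ is in $\cl M_r$ by Lem.~\ref{lem:lanczos}. Adding a constant to it shows that $\err_r(\theta_{\max})$ is at most half of the right-hand side.

Finally, $\gd(\lambda t)$ lies between $\gd t$ and $\lambda\gd t$ for all $\lambda,t>0$, by concavity. Both bounds therefore have the stated form.
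\end{proof}

When $r=o(\log k)$, the error tends to $\pi/4$, which a constant already achieves. When $\log k\ll r\leq k/16$, it is asymptotic to $\log k/(8r)$.

\section{The price of universality}\label{sec:univ}

We now allow targets that are not tied to a reference subspace.

\begin{theorem}[Universality threshold]\label{thm:univ}
(a) We have $\err_r(f)=0$ for every continuous $f$ on $\G(k,n)$ if and only if $2r\geq k$.

(b) If $r\leq ck$, there is a function $f$ with $|f(\bs P)-f(\bs P')|\leq\distP(\bs P,\bs P')/\sqrt k$ for all $\bs P,\bs P'$, and $\err_r(f)\geq c$.
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\ud\bs P$ be the uniform probability measure, and define the smoothing operator
\begin{equation}\label{eq:smooth}
\cl S_df(\bs P):=\frac{\int\tr(\bs P\bs P')^d\,f(\bs P')\,\ud\bs P'}{\int\tr(\bs P\bs P')^d\,\ud\bs P'},
\end{equation}
whose denominator does not depend on $\bs P$. For continuous $f$, $\cl S_df\to f$ uniformly as $d\to\infty$. If $\bs P'=\bs U\bs U^\top$, then $\tr(\bs P\bs P')$ is a function of the $k\times k$ matrix $\bs U^\top\bs P\bs U$. When $2r\geq k$, Prop.~\ref{prop:dual}(a) thus gives $\cl S_df\in\cl M_r$, and $\err_r(f)=0$.

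Suppose that $2r<k$. Let $\bs Z$ be the complex matrix with columns $(\bs e_j+\im\bs e_{k+j})/\sqrt2$ for $j\leq2r+1$, so that $\bs Z^\top\bs Z=\bs0$ and $\bs Z^*\bs Z=\bs I$. Put $f(\bs P)=\Re\det(\bs Z^\top\bs P\bs Z)$, which is non-zero at $\bs Q$. We claim that $f\,\ud\bs P$ is $r$-invisible. By \eqref{eq:dual}, this implies $\err_r(f)>0$.

Fix $\bs W\in\bb R^{n\times2r}$. The matrix $\bs W^\top\bs Z$ has a non-trivial kernel. Multiplying $\bs Z$ on the right by a unitary matrix of determinant one does not change $f$, so we may assume that its first column $\bs z$ satisfies $\bs W^\top\bs z=\bs0$. The relations $\bs Z^\top\bs Z=\bs0$ and $\bs Z^*\bs Z=\bs I$ still hold. They show that $\Re\bs z$ and $\Im\bs z$ are orthogonal, have equal length, and are orthogonal to the other columns of $\bs Z$.

Let $\bs R$ be the rotation by $\pi/2$ in the plane of these two vectors. It fixes $\bs W$ and the other columns of $\bs Z$, and it multiplies $\bs z$ by $\pm\im$. The measure-preserving map $\bs P\mapsto\bs R^\top\bs P\bs R$ therefore fixes $\bs W^\top\bs P\bs W$ and changes the sign of $f$. The claim follows from Prop.~\ref{prop:dual}(a).
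\end{proof}

Part (b) is proved in App.~\ref{app:robust}. By part (a), no choice of non-linearity or probe distribution makes single-ROP features universal once $k\geq3$. By Prop.~\ref{prop:dual}(b), the kernel
\[
\kexp(\bs P,\bs Q)^r=\prod_{j=1}^k(1+\omega^2\sin^2\theta_j)^{-r}
\]
is universal exactly when $2r\geq k$. Its features are obtained by summing $r$ ROPs before applying the exponential. On $\G(9,1024)$, the setting of the image experiments of \citet{DJ}, five ROPs per feature are necessary and sufficient.

\section{Consequences for learning and computation}\label{sec:conseq}

\subsection{Nearest-subspace classification}

The obstruction already appears for the rule that assigns a subspace to the nearer of two prototypes.

\begin{corollary}[A failure of ROP kernel machines]\label{cor:class}
Let $L\geq1$, $k=6L$ and $n=2k$. There is a distribution of $(\bs P,y)$ with uniform label $y\in\{\pm1\}$ such that:

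(a) the rule $\sign\big(\distG(\bs P,\bs Q)-\distG(\bs P,\bs I-\bs Q)\big)$ errs with probability at most $e^{-L/72}$;

(b) for every loss $\ell(y,\cdot)$ that is convex in the prediction, and every $g\in\cl M_1$,
\[
\bb E\,\ell(y,g(\bs P))\geq\inf_{t\in\bb R}\bb E\,\ell(y,t).
\]
\end{corollary}

\begin{proof}
Start with $L$ pairs of each of the angles $0,\frac\pi6,\frac\pi3,\frac\pi2$. Draw $\vartheta_1,\dots,\vartheta_L$ independently among these four angles, with probabilities $(\frac13,0,\frac23,0)$ if $y=1$ and $(0,\frac23,0,\frac13)$ if $y=-1$. Delete one pair for each draw, and draw $\bs P$ from the orbit measure of the remaining $6L$ angles.

Under both laws, $\bb E\sin^2\vartheta_l=\frac12$ and $\bb E\sin^4\vartheta_l=\frac38$. After any $L-1$ deletions, each angle is still present. By Lem.~\ref{lem:delete}, switching the law of one draw changes the law of $\bs P$ by a $1$-invisible measure, so the two classes are $1$-twins. Hence $\bb E[g(\bs P)\,|\,y]$ does not depend on $y$, and Jensen's inequality gives (b).

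The angles between $\bs P$ and $\bs I-\bs Q$ are $\frac\pi2-\theta_j$, so
\[
\distG(\bs P,\bs Q)^2-\distG(\bs P,\bs I-\bs Q)^2=\pi\sum_{j=1}^k\big(\theta_j-\tfrac\pi4\big)=2\pi\sum_{l=1}^L\big(\tfrac\pi4-\vartheta_l\big).
\]
Given $y$, the terms of the last sum have mean $y\pi/36$ and lie in an interval of length $\pi/3$. Hoeffding's inequality gives (a).
\end{proof}

Part (b) covers the hinge, logistic and squared losses. The proof also shows that the two classes have the same mean embedding for $\ksg$ and for $\kexp$, at every frequency. Part (b) concerns the convex risks that kernel machines minimise, and does not bound the misclassification rate of $\sign g$. For $L=1$, however, the two classes have disjoint compact supports, and no $g\in\cl M_1$ is positive on one and negative on the other.

\subsection{Matrix--vector algorithms}

Our bounds transfer to any symmetric matrix that is accessed through products. The periodic feature has a second role here. A quantum \emph{phase query} multiplies each basis state $|\bs a,\bs b\rangle$ by $e^{\im\bs a^\top\bs X\bs b}$, where $(\bs a,\bs b)$ ranges over an arbitrary finite set.

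\begin{corollary}[Query lower bounds]\label{cor:matvec}
Consider a randomised algorithm that makes $r$ adaptive products with a symmetric $k\times k$ matrix $\bs0\preceq\bs X\preceq\bs I$, or a quantum algorithm that makes at most $r/2$ phase queries. Its worst-case mean absolute error is at least
\begin{align*}
\Big(1-C\sqrt{\tfrac{r\log k}k}\Big)\cl E_{2r}(h)&\quad\text{when estimating }\tfrac1k\tr h(\bs X),\\
\big(\tfrac12-o(1)\big)\tanh^2\big(\tfrac{\log k}{4r}\big)&\quad\text{when estimating }\lambda_{\max}(\bs X),\text{ for }r\leq k/16\text{ and }k\to\infty.
\end{align*}
\end{corollary}

\begin{proof}
Clip the output to the range of the target, and run the algorithm on $\bs X(\bs P)$. In the classical case, the expected output is in $\cl M_r$ by Prop.~\ref{prop:adaptive}. In the quantum case, each amplitude is a linear combination of products of at most $r/2$ factors $e^{\im\bs a^\top\bs P\bs b}$. Each output probability is then a linear combination of the functions \eqref{eq:cos}, with the same conclusion.

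The mean absolute error is at least the absolute bias. The first bound thus follows from Thm~\ref{thm:sums}. The second follows from Lem.~\ref{lem:outlier}, \eqref{eq:dual}, the identity $1-1/\cosh^2\gamma=\tanh^2\gamma$ and the concavity of $\tanh$.
\end{proof}

\section{Related Works}\label{sec:rw}

\citet{DJ} introduced the kernels studied here and proved \eqref{eq:kexp}. Their results bound the number of features needed to approximate these kernels. Ours bound what remains out of reach with infinitely many features, so the two are compatible. Universal Grassmannian kernels, such as the projection RBF kernel, were given by \citet{harandi}.

In Euclidean space, ridge functions with prescribed directions are dense exactly when no non-zero homogeneous polynomial vanishes on those directions \citep{linpinkus}. This excludes universality of low-rank probes on open sets of matrices. It does not decide the question on a submanifold, or measure the error. The determinant in the proof of Thm~\ref{thm:univ}(a) is a highest weight vector from harmonic analysis on Grassmannians \citep{james}, and obstructions of this type are familiar for Radon transforms \citep{grinberg}. The duality between approximation and perfect indistinguishability has a Boolean counterpart in \citet{bogdanov}. The use of moment-matched priors to obtain lower bounds goes back to \citet{lepski}.

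Lem.~\ref{lem:delete} has an ancestor in spline theory. For doubled eigenvalues, the law of $\bs m(\widehat\mu)$ is a simplex spline with knots on the moment curve. For that particular statistic, the lemma reduces to the knot insertion identity of \citet{micchelli}. Thm~\ref{thm:product} extends it to every model and every adaptive algorithm. Our upper bounds adapt the known analyses of Lanczos methods \citep{kw,ctu}.

The closest quantitative results are lower bounds on matrix--vector queries. \citet{simchowitz} proved such bounds for PCA, and \citet{braverman} showed that $\Omega(k)$ queries are needed to estimate an extreme eigenvalue within $c/k^2$. \citet{chewi} reduced adaptive algorithms to block Krylov methods when the dimension exceeds $r^2$, a reduction also used by \citet{bakshi}. For sufficiently large matrices, \citet{dem} showed that inapproximability by polynomials of degree $t$ forces $\lfloor t/2\rfloor$ queries for a spectral sum. The correspondence between $r$ queries and degree $2r$ is therefore known for classical algorithms in large dimension.

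Those query lower bounds do not apply to \eqref{eq:model}, where arbitrarily large signed weights combine arbitrarily many different queries. Even for algorithms, Cor.~\ref{cor:matvec} appears to be new in its range. It needs only $k\gg r\log r$ for spectral sums, uniformly in $h$. It also shows that the order $(\log k/r)^2$ of the Lanczos bound of \citet{kw} is optimal for $\log k\leq r\leq k/16$. Quantum matrix--vector queries were studied by \citet{childs}, whose lower bounds over finite fields also exploit the low rank of the frequencies that few queries can produce.

\section{Conclusion}

Features that read $r$ rank-one projections resolve the principal angles as polynomials of degree $2r$ do. We obtained the resulting errors, with their leading constants, for sums over the angles, for continuous statistics of their distribution, and for the largest angle. Changing the non-linearity cannot reduce these errors. Increasing the probe rank does, and the powers of the periodic kernel are optimal at every rank.

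Some questions remain. We do not know whether the logarithm in Thm~\ref{thm:sums} is necessary. Our upper bounds do not control the number of features or the size of their weights. Finally, our errors are uniform over the Grassmannian, and data concentrated near a low-dimensional set may need a much smaller probe rank.

\appendix

\section{Proofs of Props.~\ref{prop:adaptive} and \ref{prop:dual}}\label{app:models}

\begin{proof}[Proof of Prop.~\ref{prop:adaptive}]
By Fubini's theorem, we may fix the seed. Let $\sigma$ be $r$-invisible, and let $\bs Y_j=(\bs P\bs b_1,\dots,\bs P\bs b_j)$. We show by induction that the image of $\sigma$ under $\bs P\mapsto(\bs Y_j,\bs P\bs B)$ is zero for every $\bs B\in\bb R^{n\times(r-j)}$. The case $j=0$ is the definition, and the case $j=r$ proves the proposition.

Suppose that the claim holds for some $j<r$, and write $\bs b_{j+1}=\bs v(\bs Y_j)$. Let $\varphi$ be bounded and continuous, and let $\bs B\in\bb R^{n\times(r-j-1)}$. If $\bs v$ takes finitely many values $\bs v_l$, then
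\[
\int\varphi\big(\bs Y_j,\bs P\bs v(\bs Y_j),\bs P\bs B\big)\,\ud\sigma=\sum_l\int\mathbf 1[\bs v(\bs Y_j)=\bs v_l]\,\varphi(\bs Y_j,\bs P\bs v_l,\bs P\bs B)\,\ud\sigma=0
\]
by the induction hypothesis. A general Borel map $\bs v$ is a pointwise limit of such maps, so the left-hand side still vanishes by dominated convergence. Bounded continuous functions determine a measure, which completes the induction.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:dual}]
By uniqueness of the Fourier transform, $\sigma$ is $r$-invisible if and only if
\begin{equation}\label{eq:fourier}
\int\exp\Big(\im\sum_{i=1}^r\bs a_i^\top\bs P\bs b_i\Big)\,\ud\sigma(\bs P)=0\qquad\text{for all }\bs a_i,\bs b_i\in\bb R^n.
\end{equation}

(a) The integrand in \eqref{eq:fourier} is a function of $\bs W^\top\bs P\bs W$ when the columns of $\bs W$ are the $\bs a_i$ and $\bs b_i$. This proves sufficiency. Conversely, fix $\bs W$. A symmetric $2r\times2r$ matrix of signature $(r,r)$ can be written $\bs Z=\sum_{i\leq r}(\bs c_i\bs c_i^\top-\bs d_i\bs d_i^\top)$, and then
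\[
\tr(\bs Z\bs W^\top\bs P\bs W)=\sum_{i=1}^r\big(\bs W(\bs c_i+\bs d_i)\big)^\top\bs P\,\big(\bs W(\bs c_i-\bs d_i)\big).
\]
By \eqref{eq:fourier}, the Fourier transform of the image of $\sigma$ vanishes on this open set of symmetric matrices. The image has compact support, so its transform is analytic and vanishes identically.

(b) By the Hahn--Banach theorem, the distance from $f$ to a space of continuous functions is the maximum of $\int f\,\ud\sigma$ over measures of norm at most one that annihilate the space. Both spans in the statement lie in $\cl M_r$, the second because $\kexp(\cdot,\bs P')^r$ is an average of functions \eqref{eq:cos}. In view of \eqref{eq:dual}, it remains to check that a measure annihilating either span is $r$-invisible. For the first span, this is \eqref{eq:fourier}. For the second, with independent Gaussian probes,
\[
0=\iint\kexp(\bs P,\bs P')^r\,\ud\sigma(\bs P)\,\ud\sigma(\bs P')=\bb E\,\Big|\int\exp\Big(\im\omega\sum_{i=1}^r\bs a_i^\top\bs P\bs b_i\Big)\,\ud\sigma(\bs P)\Big|^2.
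\]
The inner integral is continuous in the probes, whose law has full support. So \eqref{eq:fourier} holds.
\end{proof}

\section{Proof of Prop.~\ref{prop:twins}}\label{app:twins}

Let $\eta=\sqrt{s\log k/k}$. We may assume that $\eta$ is below a small absolute constant, since otherwise any choice $\Pi_\mu=\Pi_\nu$ works. In particular, $s\leq k$. Let $\mu_i,\nu_i$ be the masses at the nodes $t_i$, and extend the definition of $\Lambda[\bs N]$ by zero when $\bs N$ has a negative entry.

\medskip\noindent\emph{(a) The initial list.} Set
\[
v=3\log k,\qquad\Delta=\big\lceil2\sqrt{Ksv}+s(v+1)\big\rceil,\qquad L=K-\Delta,\qquad\lambda_i=L(\mu_i+\nu_i).
\]
Then $\Delta\leq C\eta k$, so $L\geq1$. Since $\sum_i\lambda_i=2L$, the Cauchy--Schwarz inequality gives
\[
\sum_i\big\lceil\lambda_i+\sqrt{2\lambda_iv}+v\big\rceil\leq2L+\Delta=K+L.
\]
We can thus choose integers $M_i\geq\lambda_i+\sqrt{2\lambda_iv}+v$ with sum $K+L$.

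Let $\bs D$ count the outcomes of at most $L$ independent draws, each from $\mu$ or from $\nu$. Each $D_i$ is a sum of independent Bernoulli variables, with mean and variance at most $\lambda_i$. Bernstein's inequality gives $\bb P(D_i\geq M_i)\leq e^{-v}$, and hence
\begin{equation}\label{eq:overflow}
\bb P(D_i\geq M_i\text{ for some }i)\leq sk^{-3}\leq k^{-2}.
\end{equation}

\noindent\emph{(b) Exchanging the draws.} For $0\leq l\leq L$, let $\bs D^l$ count $l$ draws from $\mu$ and $L-l$ draws from $\nu$, and put $H_l=\bb E\,\Lambda[\bs M-\bs D^l]$. By \eqref{eq:overflow}, this positive measure has mass at least $1-k^{-2}$. If $\bs D$ counts $l$ draws from $\mu$ and $L-l-1$ draws from $\nu$, then
\[
H_{l+1}-H_l=\bb E\sum_i(\mu_i-\nu_i)\,\Lambda[\bs M-\bs D-\bs e_i].
\]
The entries of $\bs M-\bs D$ sum to $K+1$. Outside the event in \eqref{eq:overflow} they are positive, and the sum over $i$ is $r$-invisible by Lem.~\ref{lem:delete}. On that event, the sum has norm at most two. Summing over $l$, we find a measure $\rho$ such that
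\[
H_0-H_L+\rho\ \text{ is $r$-invisible},\qquad\|\rho\|\leq2Lk^{-2}\leq1/k.
\]
Write $\rho=\rho_+-\rho_-$ for its Jordan decomposition. Invisible measures have total mass zero, so $H_0+\rho_+$ and $H_L+\rho_-$ have a common mass $z\geq1/2$. The probability measures $\Pi_\mu=(H_0+\rho_+)/z$ and $\Pi_\nu=(H_L+\rho_-)/z$ are $r$-twins.

\medskip\noindent\emph{(c) The remaining angles.} Under $\Lambda[\bs N]$, we have $\|\mu_{\bs P}-\mu\|\leq\frac2k\sum_i|N_i-K\mu_i|+\frac2k$. For $\bs N=\bs M-\bs D^0$,
\[
N_i-K\mu_i=(M_i-\lambda_i)+(L\nu_i-D^0_i)-\Delta\mu_i.
\]
In absolute value, the first and third terms each sum to $\Delta$ over $i$. For the second, $\bb E\sum_i|L\nu_i-D_i^0|\leq\sum_i\sqrt{L\nu_i}\leq\sqrt{Ls}$. Therefore
\[
\int\|\mu_{\bs P}-\mu\|\,\ud\Pi_\mu\leq\frac1z\Big(\frac2k\big(2\Delta+\sqrt{Ls}+1\big)+2\|\rho\|\Big)\leq C\eta.
\]
The bound for $\Pi_\nu$ is symmetric.\qed

\section{Proof of Lem.~\ref{lem:outlier}}\label{app:outlier}

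For $k$ large we have $0<4r\gamma\leq\log k$. Put $d=2r$ and $a=1/\cosh^2\gamma$. We use the nodes
\[
t_i=\tfrac a2\big(1+\cos\tfrac{i\pi}d\big)\quad(0\leq i\leq d),\qquad t_*=1.
\]

\noindent\emph{(a) Interpolation weights.} Let $\ell_i$ be the Lagrange weights for which $p(1)=\sum_{i=0}^d\ell_ip(t_i)$ whenever $\deg p\leq d$. They sum to one, and $\ell_i$ has sign $(-1)^i$. Taking $p(x)=T_d(2x/a-1)$, and noting that $2/a-1=\cosh2\gamma$, gives
\[
|\ell_0|\leq\sum_i|\ell_i|=\cosh(4r\gamma)\leq k/\log^5k.
\]
By the barycentric formula for Chebyshev points \citep{berrut}, $|\ell_i|$ is proportional to $c_i/(1-t_i)$, where $c_0=c_d=\frac12$ and $c_i=1$ otherwise. For $i\geq1$, it follows that
\[
\frac{|\ell_i|}{|\ell_0|}\leq\frac{2\sinh^2\gamma}{\sinh^2\gamma+\sin^2\frac{i\pi}{2d}}\leq2\min\Big(1,\frac{d^2\sinh^2\gamma}{i^2}\Big)\leq\frac{2\log^2k}{i^2}.
\]
In the last step, $d\sinh\gamma\leq2d\gamma\leq\log k$ if $\gamma\leq1$, while $i\leq d\leq\log k$ if $\gamma>1$.

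\medskip\noindent\emph{(b) Random multiplicities.} For $1\leq i\leq d$, let $J_i=\lceil k/(8i\log k)\rceil$, and draw the $N_i$ independently and uniformly in $\{1,\dots,J_i\}$. Since $d\leq k/8$, we have $\sum_{i\leq d}1/i\leq\log k$ and $\sum_iJ_i\leq k/4$. Hence $N_0:=K-\sum_{i=1}^dN_i\geq1$. Set $N_*=0$, and define
\[
\sigma_0=\bb E\,\Lambda[\bs N],\qquad\Xi_i=\bb E\,\Lambda[\bs N+\bs e_*-\bs e_i],\qquad\sigma_1=\sum_{i=0}^d\ell_i\,\Xi_i.
\]
Both $\sigma_0$ and $\sigma_1$ have total mass one and the required supports. Lem.~\ref{lem:delete}, applied to $\bs N+\bs e_*$ with weights $(\ell_0,\dots,\ell_d,-1)$, shows that $\sigma_1-\sigma_0$ is $r$-invisible.

\medskip\noindent\emph{(c) Total variation.} The vectors $\bs N+\bs e_*-\bs e_i$ all have sum $K$ and $*$-entry one, so they are determined by their entries $1,\dots,d$. Passing from $\Xi_0$ to $\Xi_i$ shifts the $i$-th of these independent uniform entries by one. Thus $\|\Xi_i-\Xi_0\|\leq2/J_i$. Writing $\sigma_1=\Xi_0+\sum_{i\geq1}\ell_i(\Xi_i-\Xi_0)$, we obtain
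\[
\|\sigma_1\|\leq1+\sum_{i=1}^d\frac{2|\ell_0|\log^2k}{i^2}\cdot\frac{16\,i\log k}{k}\leq1+\frac{32|\ell_0|\log^4k}{k}\leq1+\frac{32}{\log k}.
\]
Since $\|\sigma_0\|=1$, the lemma follows.\qed

\section{Proof of Thm~\ref{thm:univ}(b)}\label{app:robust}

By Prop.~\ref{prop:dual}(b), it suffices to bound the distance to the span $\cl F$ of the functions \eqref{eq:cos}. We may assume that $n=2k$. Indeed, these functions keep their form when restricted to subspaces of $\bb R^{2k}\subset\bb R^n$, and a real Lipschitz function extends from any subset with the same constant. We will show that smoothing maps $\cl F$ into a space whose dimension is smaller than the size of a packing of $\G(k,2k)$.

\medskip\noindent\emph{(a) Packing and smoothing.} Let $\varrho=\distP/\sqrt k\leq1$. By \citet{szarek}, the covering number of $(\G(k,2k),\varrho)$ at radius $\eta\leq1$ lies between $(c/\eta)^{k^2}$ and $(C/\eta)^{k^2}$. So there are an absolute constant $\alpha\in(0,1)$ and an $\alpha$-separated set $\cl A$ with $|\cl A|\geq e^{k^2}$. By homogeneity, every ball of radius $\eta$ also has measure at least $(\eta/C)^{k^2}$.

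Fix $\eta=\alpha/12$. The averaging weight in \eqref{eq:smooth} is proportional to $(1-\varrho^2)^d$. Its mass at distances above $2\eta$ is at most
\[
\Big(\frac{1-4\eta^2}{1-\eta^2}\Big)^d\Big(\frac C\eta\Big)^{k^2}\leq e^{-3\eta^2d}\Big(\frac C\eta\Big)^{k^2}\leq\eta,
\]
for $d=C_1k^2$ with a large enough absolute integer $C_1$. Hence $|\cl S_df-f|\leq3\eta=\alpha/4$ for every $f$ that is $1$-Lipschitz for $\varrho$.

\medskip\noindent\emph{(b) The dimension of $\cl S_d\cl F$.} Each function $g$ in \eqref{eq:cos} depends only on $\bs P_{11}=\bs W^\top\bs P\bs W$, for some $\bs W$ with $2r$ orthonormal columns. Complete $\bs W$ to an orthonormal basis, and write $\bs P$ in blocks $\bs P_{ij}$. As $\cl S_d$ commutes with orthogonal changes of basis, $\cl S_dg$ is a polynomial of degree at most $d$ in $\bs P$ that is invariant under ${\sf O}(n-2r)$.

By the first fundamental theorem for the orthogonal group \citep{weyl}, such invariants are generated by contracting indices in pairs. The generators are thus the entries of $\bs P_{11}$, the entries of $\bs P_{12}\bs P_{22}^j\bs P_{21}$, and the traces $\tr\bs P_{22}^j$. On projectors, $\bs P^2=\bs P$ gives $\tr\bs P_{22}=k-\tr\bs P_{11}$ and, for $j\geq0$,
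\[
\bs P_{12}\bs P_{22}^j\bs P_{21}=\bs P_{11}(\bs I-\bs P_{11})^{j+1},\qquad
\tr\bs P_{22}^{j+2}=\tr\bs P_{22}^{j+1}-\tr(\bs P_{12}\bs P_{22}^{j}\bs P_{21}).
\]
These substitutions do not increase degrees, so $\cl S_dg$ is a polynomial of degree at most $d$ in $\bs P_{11}$.

By polarisation, $\cl S_d\cl F$ is therefore contained in the span of the functions $\tr(\bs A^\top\bs P\bs B)^j$, with $j\leq d$ and $\bs A,\bs B\in\bb R^{2k\times2r}$. Expanding them in monomials of the $8kr$ entries of $(\bs A,\bs B)$ gives
\[
\dim\cl S_d\cl F\leq\binom{8kr+2d}{8kr}\leq\exp\Big(8kr\log\big(e+Ck/r\big)\Big)<e^{k^2},
\]
provided that $r/k$ is below a small absolute constant.

\medskip\noindent\emph{Final bound.} Since $\dim\cl S_d\cl F<|\cl A|$, there are weights $z_{\bs P}$, $\bs P\in\cl A$, with $\sum|z_{\bs P}|=1$ that annihilate $\cl S_d\cl F$. Set $f(\bs P)=\frac\alpha2\sign z_{\bs P}$ on $\cl A$. This function is $1$-Lipschitz for $\varrho$, and we extend it with the same constant. For every $g\in\cl F$,
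\[
\sup|f-g|\geq\sum_{\bs P\in\cl A}z_{\bs P}\,\cl S_d(f-g)(\bs P)=\sum_{\bs P\in\cl A}z_{\bs P}\,\cl S_df(\bs P)\geq\frac\alpha2-\frac\alpha4.
\]
Hence $\err_r(f)\geq\alpha/4$.\qed

\end{document}
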